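# A short proof of Grygiel's theorem on algebraic $\Sigma_k$-assignment problems

Claude

*Autonomous unpublished manuscript*

Grygiel's reduction of the algebraic $\Sigma_k$-assignment problem to linear ones is proved by one short induction, without the structure theory of ordered semigroups. The costs lie in a linearly ordered commutative semigroup in which $u<v$ implies $u^2<uv$. This condition is also shown to be necessary.

## 1. Introduction

The $\Sigma_k$-assignment problem asks for an assignment whose $k$ largest costs have the least possible sum. Dinic [6] reduced it to linear assignment problems in which all costs below a threshold are raised to that threshold. Linear assignment problems have also been studied with costs in an ordered semigroup (e.g. [4], [5], [7], [11]). Grygiel [8] joined the two subjects by proving the reduction in the algebraic setting.

Her proof compares the two objective functions and arrives at an equation $x\,b^{n-k}=y\,b^{n-k}$. The difficulty is to conclude that $x=y$, since the semigroup need not be cancellative. For this she uses the ordinal decomposition of the semigroup and two parts of Proposition 4.19 of Zimmermann's monograph [11]. The later treatments of $k$-sum problems known to us (e.g. [9], [10], and Section 4 of [3]) concern real costs, where one can subtract. We know of no other proof of the algebraic theorem.

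We keep the threshold construction and the factor-by-factor comparison of [6] and [8], but replace the structure theory by one multiplication. That device is borrowed from the theory of strongly separative monoids, those in which $u^2=uv$ implies $u=v$ (see [1] and the proof of Lemma 1.2 in [2]). Strong separativity itself would exclude bottleneck problems. Our observation is that its one-sided form, "$u<v$ implies $u^2<uv$", is exactly what Grygiel's theorem requires.

Section 2 defines the problems and derives this condition from the usual axioms. Section 3 proves the theorem under the condition, and then its converse. None of these proofs uses an outside result.

## 2. Assignment problems

DEFINITION 1. An *ordered semigroup* is a commutative semigroup $(S,\otimes)$ with a linear order such that $x\leqslant y$ implies $x\otimes z\leqslant y\otimes z$ for all $x,y,z\in S$.

Thus weak inequalities may be multiplied together. We write $xy$ for $x\otimes y$, and $x\oplus y$ for $\max(x,y)$. A neutral element is not required.

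Let $A=[a_{ij}]$ be an $n\times n$ matrix over $S$, and let $1\leqslant k\leqslant n$. A permutation $\pi$ of $\{1,\ldots,n\}$ selects the entries $a_{i\pi(i)}$. List them as

$$\bar a_{1,\pi}\geqslant \bar a_{2,\pi}\geqslant\ldots\geqslant \bar a_{n,\pi}.$$

The *algebraic $\Sigma_k$-assignment problem* is to minimize

$$F_A(\pi)=\bigoplus_{|K|=k}\ \bigotimes_{i\in K}a_{i\pi(i)}=\bar a_{1,\pi}\,\bar a_{2,\pi}\cdots\bar a_{k,\pi},$$

where $K$ runs over the $k$-element subsets of $\{1,\ldots,n\}$. The *algebraic linear assignment problem* for a matrix $B=[b_{ij}]$ is to minimize

$$G_B(\pi)=b_{1\pi(1)}\,b_{2\pi(2)}\cdots b_{n\pi(n)}.$$

Our only further assumption on $S$ will be

$$u<v\ \Longrightarrow\ u^2<uv\qquad\text{for all }u,v\in S.\tag{C}$$

Since $u<v$ always gives $u^2\leqslant uv$, condition (C) fails only if $u^2=uv$ for some $u<v$.

Algebraic assignment problems are usually studied under weak cancellation, together with divisibility, positivity, or both:

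- *weak cancellation:* $xz=yz$ implies $x=y$ or $xz=z$;
- *divisibility:* $x<y$ implies $y=xz$ for some $z\in S$;
- *positivity:* $x\leqslant xy$ for all $x,y\in S$.

PROPOSITION 1. *In an ordered semigroup, weak cancellation together with either divisibility or positivity implies* (C).

*Proof.* Suppose that $u<v$ and $u^2=uv$. Weak cancellation gives $u^2=uv=u$. Divisibility then gives $v=uz=u^2z=uv=u$, while positivity gives $v\leqslant uv=u$. Either conclusion contradicts $u<v$. ∎

EXAMPLES. Condition (C) is also easy to check directly.

1. It holds for the real numbers with $\otimes=+$ and with $\otimes=\max$.

2. It holds for $[0,1]$ with $x\otimes y=x+y-x\cdot y$. Indeed, for $u<v$ we have $u\otimes v-u\otimes u=(v-u)\cdot(1-u)>0$.

3. It holds for $\mathbb R^2$ with the lexicographic order and
$$(x,s)\otimes(y,t)=(x+y,\max(s,t)).$$
For if $(x,s)<(y,t)$, then either $2x<x+y$, or $x=y$ and $s<\max(s,t)$. Here weak cancellation fails, because $(1,0)\otimes(1,1)=(1,1)\otimes(1,1)=(2,1)$. Divisibility fails as well, for the pair $(0,1)<(1,0)$.

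## 3. Reduction to linear assignment problems

Assume (C). Let $\pi_0$ minimize $F_A$, and put $b=\bar a_{k,\pi_0}$ and $B=[a_{ij}\oplus b]$. Take any permutation $\pi$ which does not minimize $F_A$, and form the partial products

$$u_j=\bigotimes_{i=1}^{j}(\bar a_{i,\pi_0}\oplus b),\qquad v_j=\bigotimes_{i=1}^{j}(\bar a_{i,\pi}\oplus b).$$

The factor $\bar a_{i,\pi_0}\oplus b$ equals $\bar a_{i,\pi_0}$ for $i\leqslant k$, and equals $b$ for $i\geqslant k$. We show by induction that $u_j<v_j$ for $j=k,\ldots,n$. First,

$$u_k=F_A(\pi_0)<F_A(\pi)\leqslant v_k.$$

Now let $u_j<v_j$, where $k\leqslant j<n$. The element $b$ is the $k$-th factor of $u_j$. If we had $u_jb\geqslant v_jb$, then multiplying by the other factors of $u_j$, if there are any, would give $u_j^2\geqslant u_jv_j$, contrary to (C). Hence

$$u_{j+1}=u_jb<v_jb\leqslant v_{j+1}.$$

For $j=n$ we obtain $G_B(\pi_0)=u_n<v_n=G_B(\pi)$, so $\pi$ does not minimize $G_B$. This completes the proof of Grygiel's theorem, in the following form.

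THEOREM. *Let $S$ be an ordered semigroup satisfying* (C), *let $A$ be an $n\times n$ matrix over $S$, and let $1\leqslant k\leqslant n$. If $\pi_0$ minimizes $F_A$ and $B=[a_{ij}\oplus\bar a_{k,\pi_0}]$, then every permutation which minimizes $G_B$ also minimizes $F_A$.*

The assumption on $S$ cannot be weakened.

PROPOSITION 2. *If an ordered semigroup does not satisfy* (C), *then the conclusion of the Theorem fails for some $2\times2$ matrix over it, with $k=1$.*

*Proof.* Choose $u<v$ with $u^2=uv$, and let

$$A=\begin{bmatrix}u&v\\u&u\end{bmatrix}.$$

The value of $F_A$ is $u$ at the identity and $v$ at the transposition. Thus the threshold is $u$, and $B=A$. The two values of $G_B$ are $u^2$ and $uv$, which are equal. So the transposition minimizes $G_B$ but not $F_A$. ∎

REMARK. The copy of [8] available to us lacks a passage preceding its Proposition 2, where further axioms on $S$ are presumably stated. We have taken $F_A$ and $G_B$ from the formulas in the proof of that proposition. The gap does not affect the scope of our result. The usual axioms imply (C) by our Proposition 1, and by our Proposition 2 so does any system of axioms on the ordered semigroup under which Grygiel's statement is true.

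The algorithm of [8] follows as before. For each of the at most $n^2$ distinct entries $b$ of $A$, find one permutation minimizing $G_B$, where $B=[a_{ij}\oplus b]$. Among these permutations keep one with the least value of $F_A$. It is optimal under (C), because $\bar a_{k,\pi_0}$ is one of the thresholds tried.

When $S$ also meets the requirements of Frieze's $O(n^3)$ algorithm [7] for the linear problem, this gives Grygiel's bound $O(n^5)$. We claim no such bound under (C) alone.

EXAMPLE. Take the real numbers with $\otimes=+$, let $k=2$, and consider

$$A=\begin{bmatrix}3&0&9\\9&3&0\\7&9&3\end{bmatrix},\qquad B=[a_{ij}\oplus3]=\begin{bmatrix}3&3&9\\9&3&3\\7&9&3\end{bmatrix}.$$

In $A$ the identity $\pi_0$ selects $3,3,3$, the cycle $\pi=(1\,2\,3)$ selects $0,0,7$, and every other permutation selects a $9$. Thus $\pi$ has the least total cost, but $\pi_0$ minimizes $F_A$, with threshold $b=3$. The inequalities of the induction are

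$$u_2=6<10=v_2,\qquad u_3=9<13=v_3,$$

so the linear problem for $B$ rejects $\pi$, as it should.
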